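\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\W{{\mathcal W}}
\def\LL{{\mathcal L}}
\def\QQ{{\mathcal Q}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}[thm]{Definition}

\begin{document}
\title{Collapse and Flattening of Optimal Dirichlet Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study the $n$ Dirichlet points that minimize the
$p$-compliance of a uniformly loaded domain of $\R^d$, as $p$ decreases to $d$.
They all move to the maximum set of the torsion function. In a convex planar
domain they form a cluster of size $(p-2)^{1/2}$, whose shape is a weighted
Fekete set. For $d>2$, on an open class of domains that contains all
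sufficiently flattened smooth convex bodies of positive curvature, the cluster
loses one dimension. Its size is $(p-d)^{(d-1)^2/(d^2-2)}$, and its limit shape
lies in a hyperplane and minimizes a Riesz energy of exponent $d(d-2)/(d-1)$.
The proof uses a second order expansion of the $p$-torsion function at maximum
points with a one-dimensional blow-up.

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain and let $p>d$. To a
finite set $\Sigma\subset\Omega$ we associate the solution $u_\Sigma$ of
$$\begin{cases}
-\Delta_pu_\Sigma=1&\hbox{in }\Omega\setminus\Sigma\\
u_\Sigma=0&\hbox{on }\partial\Omega\cup\Sigma
\end{cases}$$
and the compliance $\F(\Sigma)=\int_\Omega u_\Sigma\,dx$. For a fixed integer $n$
we are concerned with the problem
\begin{equation}\label{pb}
\min\big\{\F(\Sigma)\ :\ \Sigma\subset\Omega,\ \#\Sigma\le n\big\}.
\end{equation}
This is the model case of the point problem of Buttazzo and Nayam \cite{BN}.
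Every minimizer of their penalized cost $\F(\Sigma)+\lambda\#\Sigma$ solves
\eqref{pb} for its own cardinality. In \cite[Section 4]{BN} the limit $p\to2^+$
is taken, for $d=2$, in the optimality condition at a given point. But the
optimal points themselves depend on $p$, and at $p=d$ points have zero capacity,
so that all configurations have the same cost. {\it Where do the optimal points
go as $p\to d^+$, and what pattern do they form?}

We show in Section \ref{s2} that they do not stay spread over $\Omega$: they all
tend to maximum points of the $d$-torsion function $u$. In the plane they form
a logarithmic gas in a quadratic well (Section \ref{s3}). In higher dimension
something different happens. Near its maximum $M$, the function $u$ may have the
form of a ridge,
$$u(x_1,x')\approx M-\frac{|x_1|^{d'}}{d'}-Q(x'),\qquad d'=\frac d{d-1}<2,$$
with $Q$ a positive definite quadratic form. Our main result, Theorem
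\ref{tmain}, says that in this case the rescaled optimal points converge, along
subsequences, to points of the {\it hyperplane} $\{x_1=0\}$ which minimize
$$\sum_iQ(y^i)+\gamma_d\sum_{i<j}|y^i-y^j|^{-d(d-2)/(d-1)}.$$
In $\R^3$, for instance, any fixed number of optimal points become coplanar,
their distances are of order $(p-3)^{4/7}$, and they interact through the kernel
$|y|^{-3/2}$. The regularity theorem behind this is proved in Section \ref{s4}.
In Section \ref{s6} we show that the ridge is stable under perturbations of
$\Omega$, and that every smooth convex body of positive curvature acquires one
when it is flattened enough. Some hypothesis is needed, since the conclusion
fails in a ball.

The asymptotic results that we know for problems like \eqref{pb} let the size of
$\Sigma$, or the exponent $p$, tend to infinity \cite{BSV,BS}. For the first
eigenvalue, estimates that place a single optimal obstacle near the maximum of
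the ground state are given in \cite{GM}. The closest analogues of our planar
result concern vortices. The same limit energy governs superconductors near the
first critical field \cite{SS}, and a logarithmic energy arises from
$p$-harmonic maps as $p\to2^-$ in \cite{HL}. Homogeneous solutions of the
$p$-torsion equation are studied in \cite{Hom}. We know of no earlier
description of the minimizers of \eqref{pb} as $p\to d^+$, in any dimension.

\section{Setting of the problem and first estimates}\label{s2}

Let $u_p=u_\emptyset$, let $x_p$ be a maximum point of $u_p$, and let
$M_p=u_p(x_p)$. For $p=d$ we write $u$ and $M$. We put
$$\eps=p-d,\quad\be=\eps\log\frac1\eps,\quad\alpha=\frac{p-d}{p-1},\quad
c_p=|S^{d-1}|\alpha^{p-1},\quad R=c_pM_p^{p-1}.$$
Then $\Delta_p|x|^\alpha=c_p\delta_0$, and $c_p$ and $R$ are of order
$\eps^{d-1}$. Constants $c,C$ never depend on $p$. In Sections \ref{s2},
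\ref{s3} and \ref{s5}, $\eps$ is small and limits are taken along an arbitrary
sequence $p\to d^+$.

We use the interior H\"older estimates for the gradient of solutions of
$\Delta_pv=\pm1$ \cite{DiB,Tol}, which are uniform for $p\in[d,d+1]$. Barriers
at $\partial\Omega$ and comparison with translates give $|\nabla u_p|\le C$, and
it follows that $u_p\to u$ uniformly. The comparison principle will be used in
the form
\begin{equation}\label{cp}
-\Delta_pv\ge-\Delta_pw\hbox{ in a ball }B\quad\Longrightarrow\quad
v-w\ge\min_{\partial B}(v-w)\hbox{ in }B.
\end{equation}
Dirac masses are allowed here, since $p>d$. With $\sigma(\xi)=|\xi|^{p-2}\xi$ we have
$$\Delta_pv-\Delta_pw=\dive\big(A[v,w]\nabla(v-w)\big),\qquad
A[v,w]=\int_0^1D\sigma\big(t\nabla v+(1-t)\nabla w\big)\,dt.$$
The matrix $A[v,w]$ is symmetric and comparable to $(|\nabla v|+|\nabla w|)^{p-2}$
times the identity.

\medskip\noindent{\it Existence and duality.}
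Let $J(v)=\int_\Omega(v-|\nabla v|^p/p)\,dx$ on $W^{1,p}_0(\Omega)$, so that
$\F(\Sigma)=p'\max\{J(v):v=0\hbox{ on }\Sigma\}$. Using $(u_\Sigma-t)_+$ as a
competitor, we see that $\F$ is lower semicontinuous on $\overline\Omega{}^n$.
Adding a new interior point strictly decreases $\F$, because $u_\Sigma>0$ in
$\Omega\setminus\Sigma$. Hence \eqref{pb} has solutions, and they consist of $n$
distinct points of $\Omega$. We work with the gain
$$\G(\Sigma)=\frac{\F(\emptyset)-\F(\Sigma)}{p'},\qquad
g_n=\max_{\#\Sigma\le n}\G(\Sigma).$$
For $\Sigma=\{x^1,\dots,x^n\}$ and $\rho\in[0,\infty)^n$, let $w_\rho$ be the
maximizer of $J(v)-\sum\rho_iv(x^i)$. It solves
$-\Delta_pw_\rho=1-\sum\rho_i\delta_{x^i}$. Set
$$H(\Sigma,\rho)=J(u_p)-J(w_\rho)+\sum_i\rho_iw_\rho(x^i).$$
Clearly $H(\Sigma,\rho)\le\G(\Sigma)$. Since $J(v_+)\ge J(v)$, the function
$u_\Sigma$ also maximizes $J$ under the constraints $v(x^i)\le0$. So
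$u_\Sigma=w_\rho$ for some multipliers $\rho_i\ge0$, which we call the {\it
reactions}. For these, $H(\Sigma,\rho)=\G(\Sigma)$.

By uniqueness of the maximizer, $\partial H/\partial\rho_i=w_\rho(x^i)$. For a
single point $x$ we write $h(x,t)=w_t(x)$ and $H_1(x,\rho)=\int_0^\rho h(x,t)\,dt$.
Integrating along the segment from $0$ to $\rho$ gives
\begin{equation}\label{split}
H(\Sigma,\rho)=\sum_iH_1(x^i,\rho_i)-I,\qquad
I=\sum_i\rho_i\int_0^1D_i(t\rho)\,dt,
\end{equation}
where $D_i(\rho)=(w_{\rho_ie_i}-w_\rho)(x^i)$. By comparison $D_i\ge0$, so $I\ge0$.

\medskip\noindent{\it Three estimates.}
Assume that $\rho_i\le2R$ for all $i$, and let $z=u_p-w_\rho\ge0$. We claim that,
for $t>0$ and $y\in\Omega\setminus\Sigma$,
\begin{gather}
\int_{\{z<t\}}(|\nabla u_p|+|\nabla w_\rho|)^{p-2}|\nabla z|^2\,dx\le CRt,\label{e1}\\
|\{z\ge t\}|\le CR/t,\label{e2}\\
z(y)\le C\eps\log\big(C/\dist(y,\Sigma)\big).\label{e3}
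\end{gather}
Let $\varphi=\min(z,t)$. Testing the difference of the two equations with
$\varphi$ gives \eqref{e1}. Testing the equation of $u_p$ with $\varphi^2$ gives
$$\|\varphi\|_2^2\le C\|\varphi\|_2
\Big(\int|\nabla u_p|^{p-2}|\nabla\varphi|^2\Big)^{1/2}.$$
Thus $\|\varphi\|_2^2\le CRt$, and \eqref{e2} follows.

For \eqref{e3}, let $t=z(y)/2>0$ and $r=\dist(y,\Sigma)$. By comparison, the
component of $\{z>t\}$ containing $y$ meets $\Sigma$. So $\varphi=t$ on a
continuum of diameter at least $r$. The conformal capacity of such a continuum in
$\Omega$ is at least $c(\log(C/r))^{1-d}$ (see \cite[Section 7]{Vuo}). Together
with \eqref{e1}, this yields
$$c\,t\,(\log(C/r))^{-1/d'}\le\|\nabla\varphi\|_d\le C\|\nabla\varphi\|_p\le C(Rt)^{1/p}.$$
Since $p'<d'$ and $R^{1/(p-1)}\le C\eps$, we obtain \eqref{e3}.

\medskip\noindent{\it The leading term.}
Let $x\in\Omega$, $r=\eps\dist(x,\partial\Omega)$, $0\le t\le2M$, and
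$\varphi=t(1-|\cdot-x|^\alpha r^{-\alpha})_+$. Direct integration gives
$$\int|\nabla\varphi|^p=c_pt^pr^{-\eps},\qquad
\int\big(|\nabla\varphi|^{p-1}+|\nabla\varphi|+\varphi\big)\le C\eps c_p.$$
Taking $u_p-\varphi$ as a competitor for $w_\rho$, we find for every $\rho\ge0$
\begin{equation}\label{up}
H_1(x,\rho)\le\rho\,(u_p(x)-t)+c_p\big(t^pr^{-\eps}/p+C\eps\big).
\end{equation}
Since $u_p\le C\dist(\cdot,\partial\Omega)$, the choice $t=u_p(x)$ leads to
\begin{equation}\label{up2}
H_1(x,\rho)\le c_p\big(u_p(x)^p/p+C\be\big).
\end{equation}

For a lower bound, take $n$ points within $C\eps$ of $x_p$, at mutual distances
at least $2\eps$, and let all $\rho_i$ equal $tR$ with $0\le t\le1$. By
\eqref{e3}, $w_\rho\ge M_p-C\be$ on $\partial B_\eps(x^i)$. Applying \eqref{cp}
to $w_\rho$ and $t^{1/(p-1)}M_p|\cdot-x^i|^\alpha$ gives
$w_\rho(x^i)\ge M_p(1-t^{1/(p-1)})-C\be$. Integrating in $t$, we get
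$g_n\ge nR(M_p/p-C\be)$.

Now let $\Sigma$ be optimal, with reactions $\rho_i$. The last bound, together
with \eqref{split} and \eqref{up2}, forces
$H_1(x^i,\rho_i)\ge R(M_p/p-C\be)$ for each $i$. Hence
$u_p(x^i)\ge M_p-C\be$. In particular $x^i$ stays away from $\partial\Omega$, and
\eqref{up} with $t=M_p\pm\be^{1/2}$ gives $\pm(\rho_i-R)\be^{1/2}\le CR\be$. We
collect these facts.

\begin{thm}\label{t1}
For every $d\ge2$ we have $g_n=nR(M_p/p+O(\be))$. The points and the reactions of
every solution of \eqref{pb} satisfy
$$u_p(x^i)\ge M_p-C\be,\qquad|\rho_i-R|\le CR\,\be^{1/2}.$$
In particular, all optimal points approach the maximum set of $u$ as $p\to d^+$.
\end{thm}

\section{Case of points in $\R^2$}\label{s3}

Let $d=2$. We assume that $u$ has a unique maximum point, which we take as the
origin, and that $u(x)=M-Q(x)+o(|x|^2)$ with $Q$ a positive definite quadratic
form. This holds whenever $\Omega$ is convex \cite{ML,CF}. We write the Green
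function of $-\Delta$ as $G(x,y)=-\frac1{2\pi}\log|x-y|+k(x,y)$, and we set
$L=R^{1/2}$.

\medskip\noindent{\it Linearization.}
Let $\Phi(\xi)=\sigma(\xi)-\xi$. Since
$\Delta(u_p-u)=-\dive\Phi(\nabla u_p)$ and $\Phi(\nabla u_p)=O(\eps)$, the
Calder\'on--Zygmund estimate in $W^{1,4}_0$ gives
\begin{equation}\label{hol}
\|u_p-u\|_{C^{0,1/2}}\le C\eps.
\end{equation}
Next let $\rho_i\le2R$ and $z=u_p-w_\rho$. By \eqref{e1} and \eqref{e3}, the set
$\{j\eps\le z<(j+1)\eps\}$ has measure at most $Ce^{-cj}$, and the integral of
$|\nabla z|^p$ over it is at most $C(j+1)\eps^p$. H\"older's inequality and
summation over $j\ge0$ give $\|\nabla z\|_m\le C_m\eps$ for every $m<2$.

For fixed $\kappa\in(0,1/4)$ we have
$|D\Phi(\xi)|\le C_\kappa\eps(|\xi|^{-\kappa}+|\xi|^\kappa)$. Integrating along
a segment,
$$|\Phi(\nabla u_p)-\Phi(\nabla w_\rho)|\le
C_\kappa\eps\big(|\nabla z|^{1-\kappa}+|\nabla z|^{1+\kappa}\big).$$
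The function $E=z-\sum\rho_iG(\cdot,x^i)$ solves
$-\Delta E=\dive(\Phi(\nabla u_p)-\Phi(\nabla w_\rho))$. We apply the
Calder\'on--Zygmund estimate in $W^{1,m}_0$ with $m=28/15$ and $\kappa=1/15$, so
that $m(1+\kappa)<2$. By Sobolev's inequality, $\|E\|_{28}\le C\eps^{7/4}$.

Let $y$ lie in a fixed small neighbourhood of $0$, with
$\dist(y,\Sigma)\ge\eps^2$. By \eqref{e3} and the interior gradient estimate,
$|E|+\eps^2|\nabla E|\le C$ in $B_{\eps^2/4}(y)$. Hence $|E|\ge|E(y)|/2$ on a disc
of radius $c\eps^2|E(y)|$. This gives $\eps^4|E(y)|^{30}\le C\eps^{49}$, that is,
\begin{equation}\label{lin}
z(y)=\sum_i\rho_iG(y,x^i)+O(\eps^{3/2}).
\end{equation}

\medskip\noindent{\it Confinement and repulsion.}
Let $x\to0$ and $0\le t\le2R$. Take the two solutions with a single mass $t$,
placed at $0$ and at $x$, and translate the second so that the poles coincide.
They then solve the same equation in $B_{\eps^2}$. Using \eqref{cp} in both
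directions, and then \eqref{lin} and \eqref{hol}, we get uniformly in $t$
\begin{equation}\label{conf2}
\begin{aligned}
h(0,t)-h(x,t)&=u_p(0)-u_p(x)+O(R|x|+\eps^{3/2})\\
&=Q(x)+o(|x|^2+L^2).
\end{aligned}
\end{equation}
Now let $x^1,\dots,x^n\to0$. About $x^i$ choose a circle with radius in
$[\eps,2\eps]$ which stays at distance at least $\eps^2$ from $\Sigma$. By
\eqref{cp} and \eqref{lin},
$$D_i(\rho)\ge\sum_{j\ne i}\rho_j
\Big(k(0,0)-\frac1{2\pi}\log(|x^i-x^j|+2\eps)\Big)-o(R).$$
If the mutual distances are at least $cL$, the circle encloses no other pole.
Then \eqref{cp} applies in both directions, and equality holds up to $o(R)$.

Put $y^i=x^i/L$ and $\Lambda=k(0,0)-\frac1{2\pi}\log L$. If
$\rho_i=R(1+O(\be^{1/2}))$, then, as the logarithms are $O(|\log\eps|)$,
\begin{equation}\label{rep2}
\frac I{R^2}\ge\binom n2\Lambda
-\frac1{2\pi}\sum_{i<j}\log\Big(|y^i-y^j|+\frac{2\eps}L\Big)-o(1).
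\end{equation}
Equality holds up to $o(1)$ if the $y^i$ stay apart.

\medskip\noindent{\it Passage to the limit.}
Define
\begin{equation}\label{W2}
\W(y)=\sum_iQ(y^i)-\frac1{2\pi}\sum_{i<j}\log|y^i-y^j|,\qquad y\in(\R^2)^n.
\end{equation}
Let $x^*$ be optimal for $n=1$, with reaction $\rho^*$. By Theorem \ref{t1} and
\eqref{conf2}, $H_1(0,\rho^*)\ge g_1-o(R^2)$. Place the mass $\rho^*$ at each
point $Ly^i$, where $y$ minimizes $\W$. From \eqref{split}, \eqref{conf2} and
the equality case of \eqref{rep2} we obtain
$$\frac{ng_1-g_n}{R^2}-\binom n2\Lambda\le\min\W+o(1).$$
For an optimal set $\{Ly^i\}$ and its reactions, the same formulas and the
inequality $H_1(0,\rho_i)\le g_1$ give
$$\frac{ng_1-g_n}{R^2}-\binom n2\Lambda\ge(1-o(1))\sum_iQ(y^i)
-\frac1{2\pi}\sum_{i<j}\log\Big(|y^i-y^j|+\frac{2\eps}L\Big)-o(1).$$
Since $\eps/L\to0$, the two inequalities show that the $y^i$ stay bounded and
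apart, and that their limits minimize $\W$. This settles the planar case.

\begin{thm}\label{t2}
Let $d=2$, and let $u$ have a unique and nondegenerate maximum at $0$. Let
$\{x^1,\dots,x^n\}$ solve \eqref{pb}, and let $L=R^{1/2}\sim\sqrt{2\pi M(p-2)}$.
As $p\to2^+$, the configurations $(x^i/L)_i$ are bounded, and all their limit
points minimize \eqref{W2}. Moreover
$$g_n=ng_1-R^2\Big(\binom n2\Lambda+\min\W+o(1)\Big).$$
\end{thm}

In the unit disc, for example, two optimal points are at distance
$(1+o(1))\sqrt{p-2}$, and three optimal points approach an equilateral triangle
after rescaling. No dimension is lost there.

\section{Expansion of the state near a ridge}\label{s4}

In this section $d\ge3$ and $p\in[d,d+1]$, and constants depend only on $d$. We
write $x=(x_1,x')$ and
$$\Pi=\{x_1=0\},\qquad P(x)=\frac{|x_1|^{p'}}{p'},\qquad
a=2-p'\in\Big[\frac12,\bar a\Big],\qquad\bar a=1-\frac1d.$$
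Then $\Delta_pP=1$. The linearization of $\Delta_p$ at $P$ is
$$\LL v=\dive(A_0\nabla v),\qquad A_0=|x_1|^a\,{\rm diag}(p-1,1,\dots,1).$$
Up to a dilation of $x_1$, this is the extension operator of Caffarelli and
Silvestre \cite{CS}. Its weak solutions are continuous and satisfy the maximum
principle and the scale invariant Harnack inequality \cite{FKS}. We follow the
classical scheme of improvement of flatness by compactness. As in Savin
\cite{Sav}, a Harnack inequality is needed only down to a scale that tends to
zero with the flatness.

\medskip\noindent{\it Two linear estimates.}
Let $A$ be symmetric, with $c|x_1|^{\bar a}\le A\le C$ in $B_1$. Solutions are
taken in the completion of the Lipschitz functions for the energy norm of $A$.
Then
\begin{gather}
\dive(A\nabla v)=0,\ v\ge0\hbox{ in }B_1\ \Longrightarrow\
\sup_{B_{1/2}}v\le C\inf_{B_{1/2}}v,\label{har}\\
\dive(A\nabla v)=\dive F\hbox{ in }B_1,\ v=0\hbox{ on }\partial B_1\
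\Longrightarrow\ \|v\|_\infty\le C\|F\|_\infty.\label{sta}
\end{gather}
The first is the Harnack inequality of Chanillo and Wheeden \cite{CW}. It
applies when $\omega_1\le A\le\omega_2$, where $\omega_1$ is an $A_2$ weight,
$\omega_2$ is doubling, and for some $m>2$
$$\frac{r'}r\Big(\frac{\omega_2(B')}{\omega_2(B)}\Big)^{1/m}\le
C\Big(\frac{\omega_1(B')}{\omega_1(B)}\Big)^{1/2}$$
for all balls $B'\subset B$ of radii $r',r$. The Harnack constant on $B$ is then
$\exp(C\sqrt{\omega_2(B)/\omega_1(B)})$. For $\omega_1=c|x_1|^{\bar a}$ and
$\omega_2=C$, the condition holds if $1+d/m\ge(d+\bar a)/2$, which is true for $m$
close to $2$.

To prove \eqref{sta}, let $\varphi\in C^\infty_c(B_1)$ and $b\in(\bar a,1)$.
Integration in $x_1$ bounds $\int|x_1|^{-b}\varphi^2$ by
$C\int|x_1|^{\bar a}|\nabla\varphi|^2$. By Sobolev's inequality, the same
quantity bounds $\|x_1\varphi\|_{2d/(d-2)}^2$. H\"older's inequality then gives,
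for some $m>2$,
$$\|\varphi\|^2_{L^m(\mu)}\le C\int|x_1|^{\bar a}|\nabla\varphi|^2,\qquad
\mu=|x_1|^{-\bar a}dx,$$
and $\mu$ is finite on $B_1$. Testing the equation with $(v-t)_+$, we get for
$t'>t\ge0$
$$(t'-t)^2\mu(\{v>t'\})^{2/m}\le C\|F\|_\infty^2\,\mu(\{v>t\}).$$
Stampacchia's iteration, applied to $v$ and $-v$, gives \eqref{sta}.

\medskip\noindent{\it Compactness.}
Let $O$ be open and connected, and let $p_j\to p$. Suppose that
$\Delta_{p_j}U_j=1$ and that $U_j-P\to0$ locally uniformly in $O$, where $P$ is
taken with exponent $p_j$. Put $A_j=A[U_j,P]$. Let $v_j\in C^1$ solve
$\dive(A_j\nabla v_j)=\dive F_j$, with $F_j\to0$ locally uniformly. The equations
are only required on each compact subset for large $j$. Assume that the $v_j$ are
locally uniformly bounded from below, and that $\inf_Bv_j$ is bounded for some
ball $B\Subset O$. Then, along a subsequence,
\begin{equation}\label{cpt}
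v_j\to v\hbox{ locally uniformly},\quad
A_j\nabla v_j\rightharpoonup A_0\nabla v\hbox{ in }L^2_{loc},\quad\LL v=0.
\end{equation}

Indeed, the gradient estimates give $A_j\to A_0$ locally uniformly. On a ball
$B_r(y)\Subset O$ centred on $\Pi$ we therefore have
$c|x_1|^{a_j}\le A_j\le Cr^{a_j}$ for large $j$. After scaling, \eqref{har}
applies with a constant independent of $r$. By \eqref{sta}, $v_j$ differs by $o(1)$
in that ball from a solution of the homogeneous equation. On small balls centred
off $\Pi$ the equation is uniformly elliptic, and the same statements hold.
A chain of balls shows that $v_j$ is locally bounded. Moreover, at every $y\in O$
and for all small $r$,
$$\limsup_j\mathop{\rm osc}_{B_{r/2}(y)}v_j\le
(1-c)\limsup_j\mathop{\rm osc}_{B_r(y)}v_j.$$
So a subsequence converges locally uniformly to a continuous function $v$. Since
$|x_1|^{-\bar a}$ is locally integrable, Caccioppoli's inequality bounds
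$A_j\nabla v_j\cdot\nabla v_j$ in $L^1_{loc}$. It follows that $\nabla v_j$ is
bounded in $L^m_{loc}$ for some $m>1$, and that $A_j\nabla v_j$ is bounded in
$L^2_{loc}$. Thus $v$ has locally finite energy and \eqref{cpt} holds.

\medskip\noindent{\it Solutions of the limit equation.}
Let $\QQ$ be the space of polynomials
$$q(x)=Q(x')-\frac{\Delta Q}{4p-6}\,x_1^2,\qquad\deg Q\le2.$$
They satisfy $\LL q=0$. If $\LL v=0$ and $|v|\le1$ in $B_{1/2}$, then
\begin{equation}\label{tay}
|v(x)-q(x)-b(x')\,\partial_1P(x)|\le C|x|^{3-a}\qquad\hbox{in }B_{1/8},
\end{equation}
for some $q\in\QQ$ and some affine function $b$, with coefficients bounded by $C$.
Expansions of this kind are known (see \cite{STV}), and the proof is short.
By difference quotients, all derivatives of $v$ in $x'$ are solutions, and they
are bounded on smaller balls. We integrate twice the identity
$(p-1)\partial_1(|x_1|^a\partial_1v)=-|x_1|^a\Delta_{x'}v$. Since
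$\partial_1P={\rm sgn}(x_1)|x_1|^{1-a}$, this gives
$$v(x)=v(0,x')+\tilde b(x')\,\partial_1P-\frac1{p-1}\int_0^{x_1}|t|^{-a}
\int_0^t|\tau|^a\Delta_{x'}v(\tau,x')\,d\tau\,dt.$$
Evaluation at $x_1=1/8$ shows that $\tilde b$ is smooth, with bounded derivatives.
The same formula for $\Delta_{x'}v$ shows that
$\Delta_{x'}v=\Delta_{x'}v(0)+O(|x|^{1-a})$. Taylor's formula in $x'$ and the
identity $(p-1)(1+a)=2p-3$ now give \eqref{tay}.

\medskip\noindent{\it Improvement of flatness.}
Below, $\ell$ denotes an affine function with $|\nabla\ell|=1$, and
$P_\ell=|\ell|^{p'}/p'$. We write $\QQ_\ell$ for the space $\QQ$ in orthonormal
coordinates in which $\ell=x_1$, and $\|\cdot\|$ for the supremum norm on $B_1$.
By the gradient estimates and interpolation, there is $\beta\in(0,1)$ such that
$\Delta_pU=1$ and $|U-P|\le\eta\le1$ in $B_{3/4}$ imply
$$|A[U,P]-A_0|\le C\eta^{2\beta}\qquad\hbox{in }B_{1/2}.$$
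Fix $\delta=\min(\beta/2,1/(2d))$. We claim that there are $\theta\in(0,1/8)$ and
$\zeta_0,C_0>0$ with the following property. Suppose that $\Delta_pU=1$ in $B_1$,
$U(0)=0$, $q\in\QQ_\ell$, and
$$\|U-P_\ell-q\|\le\zeta,\qquad\|q\|^{1+\beta}\le\zeta\le\zeta_0.$$
Then there are $\tilde\ell$ and $\tilde q\in\QQ_{\tilde\ell}$ such that
\begin{equation}\label{imp}
\|\tilde\ell-\ell\|+\|\tilde q-q\|\le C_0\zeta,\qquad
|U-P_{\tilde\ell}-\tilde q|\le\theta^{2+\delta}\zeta\quad\hbox{in }B_\theta.
\end{equation}

It is enough to obtain \eqref{imp}, with fixed $\theta$ and $C_0$, along a
subsequence of any sequence of such data with $\zeta\to0$. We may assume that
$p$ converges. Put $\eta=\zeta^{1/(1+\beta)}$, so that $\|U-P_\ell\|\le2\eta$. In
particular $\ell(0)\to0$, and after a rigid motion that moves the centre by $o(1)$
we have $\ell=x_1$. With $A=A[U,P]$, the function $v=(U-P-q)/\zeta$ satisfies
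in $B_{1/2}$
$$|v|\le1,\qquad\dive(A\nabla v)=\dive F,\qquad
F=\frac{(A_0-A)\nabla q}\zeta=O(\eta^\beta).$$
By \eqref{cpt}, a subsequence converges to a solution of $\LL v=0$. Let $\bar q$
and $b$ be given by \eqref{tay} for this limit.

Define $\tilde\ell$ by normalizing $x_1+\zeta b(x')$. Then
$P_{\tilde\ell}=P+\zeta b\,\partial_1P+o(\zeta)$ uniformly. Take the element of
$\QQ$ that agrees with $q+\zeta\bar q$ on $\Pi$. Transport it by a rigid motion
${\rm id}+O(\zeta)$ that maps $\Pi$ to $\{\tilde\ell=0\}$, and call the result
$\tilde q$. Since $\|q\|\to0$, we have $\tilde q=q+\zeta\bar q+o(\zeta)$. Hence
the first inequality in \eqref{imp} holds, and
$$|U-P_{\tilde\ell}-\tilde q|\le(C\theta^{3-\bar a}+o(1))\,\zeta
\qquad\hbox{in }B_\theta.$$
As $3-\bar a>2+\delta$, a small choice of $\theta$ proves the claim.

\medskip\noindent{\it Iteration.}
Assume now that $U\ge0=U(0)$ and $\|U-P_{\ell_0}\|\le\eta$, with $\eta$ small.
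Set $q_0=0$ and $r_k=\theta^k$. We construct $\ell_k$ and $q_k\in\QQ_{\ell_k}$
such that $|\ell_k(0)|\le r_k/2$ and, in $B_{r_k}$,
\begin{gather}
|U-P_{\ell_k}-q_k|\le\eta r_k^{2+\delta},\label{it1}\\
r_k^{p'-1}|\ell_{k+1}-\ell_k|+|q_{k+1}-q_k|\le C_0\eta r_k^{2+\delta}.\label{it2}
\end{gather}
Suppose that $\ell_k$ and $q_k$ have been found. Summing \eqref{it2} over the
earlier steps gives $|D^2q_k|\le C\eta$, with $C$ independent of $k$. Let $\bar x$
be the projection of $0$ on $\{\ell_k=0\}$. From $U\ge0$ we get
$q_k\ge-\eta r_k^2$ on $\{\ell_k=0\}\cap B_{r_k/2}(\bar x)$. From $U(0)=0$ we get
$q_k(0)\le\eta r_k^2$. As $q_k$ is even across $\{\ell_k=0\}$, this gives
$q_k(\bar x)\le C\eta r_k^2$. These inequalities control $q_k(\bar x)$ and
$\nabla q_k(\bar x)$. Using \eqref{it1} at the origin once more, we conclude that
\begin{equation}\label{it3}
\sup_{B_{r_k}}|q_k|\le C\eta r_k^2,\qquad|\ell_k(0)|\le C\eta^{1/2}r_k.
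\end{equation}
We apply the claim to $U(r_k\,\cdot)/r_k^{p'}$ with $\zeta=\eta r_k^{a+\delta}$.
The rescaled polynomial has norm at most $C\eta r_k^a$, and
$(C\eta r_k^a)^{1+\beta}\le\zeta$ because $\delta\le a\beta$ and $\eta$ is small.
This gives \eqref{it2}, and \eqref{it1} for $k+1$. The bound
$|\ell_{k+1}(0)|\le r_{k+1}/2$ follows from \eqref{it2} and \eqref{it3}.

By \eqref{it2}, the sequences $\ell_k$ and $q_k$ have limits $\ell$ and
$q\in\QQ_\ell$. They satisfy $\ell(0)=0$ and
$|P_{\ell_k}-P_\ell|+|q_k-q|\le C\eta r_k^{2+\delta}$ in $B_{r_k}$. Finally,
$U\ge0=U(0)$ forces $q(0)=0$ and $\nabla q(0)=0$. The outcome is the following
regularity theorem.

\begin{thm}\label{t3}
Let $d\ge3$ and $p\in[d,d+1]$. There are $\eta_0,\delta,C>0$, depending only on
$d$, with the following property. Let $\Delta_pU=1$ and $U\ge0=U(0)$ in $B_1$, and
let $\|U-P_{\ell_0}\|\le\eta\le\eta_0$. Then there are a linear function $\ell$
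with $|\nabla\ell|=1$ and a quadratic form $q\in\QQ_\ell$ such that
$$\|\ell-\ell_0\|+\|q\|\le C\eta,\qquad
|U-P_\ell-q|\le C\eta|x|^{2+\delta}\quad\hbox{in }B_1.$$
\end{thm}

\section{Case of points in $\R^d$ with $d>2$}\label{s5}

Our hypothesis involves only the torsion function for $p=d$.

\begin{dfn}\label{ridge}
We say that $\Omega$ has a ridge with unit normal $\nu$ if $u$ has a unique maximum
point $x_0$ and, as $x\to0$,
$$M-u(x_0+x)=\frac{|x\cdot\nu|^{d'}}{d'}+o(|x|^{d'}),\qquad
M-u(x_0+x)\ge c|x|^2.$$
\end{dfn}

Assume this throughout the section. Theorem \ref{t3} applies to $M-u$ at a small
fixed scale about $x_0$. Therefore
$$Q(y)=\lim_{t\to0}t^{-2}\big(M-u(x_0+ty)\big),\qquad y\in\nu^\perp,$$
is a positive definite quadratic form. Since $u_p\to u$ and $x_p\to x_0$, the
theorem also applies to $U=M_p-u_p$ about $x_p$, at the same scale. Any limit of
the resulting expansions is an expansion of $M-u$, and the latter is unique. We
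can thus choose orthonormal coordinates centred at $x_p$, with $e_1\to\nu$, in which
\begin{equation}\label{exp}
U=P+q_p+O(|x|^{2+\delta}),\qquad q_p\to q_d,\qquad q_d(0,x')=Q(x'),
\end{equation}
with a remainder that is uniform in $p$. In particular
$U\ge c(|x_1|^{p'}+|x|^2)$ near $0$.

We define
\begin{equation}\label{sL}
s=\frac{d(d-2)}{d-1},\qquad L=R^{1/(s+2)}.
\end{equation}
Thus $s$ is the value of $d-2+a$ at $p=d$, and $L$ is of order
$\eps^{(d-1)^2/(d^2-2)}$. For $L\le r\le1$ we have $r^{d-2+a}=r^s(1+o(1))$. Since
$d(d-1)<d^2-2$ for $d>2$,
\begin{equation}\label{sep}
\be=o(L^{p'}).
\end{equation}
By Theorem \ref{t1}, every optimal point $x$ therefore satisfies
\begin{equation}\label{thin}
x\to0,\qquad|x_1|\le C\be^{1/p'}=o(L).
\end{equation}

From now on $\LL$ is taken with $p=d$. The change of variable $x_1=\sqrt{d-1}\,t$
and a computation of the flux show that $-\LL\Gamma=\delta_0$ for
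\begin{equation}\label{gam}
\begin{gathered}
\Gamma(x)=\gamma_d\Big(\frac{x_1^2}{d-1}+|x'|^2\Big)^{-s/2},\\
\frac1{\gamma_d}=s\,(d-1)^{\frac{2d-3}{2d-2}}
\int_{S^{d-1}}|\theta_1|^{\frac{d-2}{d-1}}\,d\theta.
\end{gathered}
\end{equation}

\medskip\noindent{\it The field created by the points.}
Let $r\to0$ with $r\ge L$ and $(L/r)^{s+2}\to\omega\in[0,1]$. Consider points and
masses such that $x^i/r\to y^i\in\Pi$, $\rho_i\le2R$ and $\rho_i/R\to t_i$. The
$y^i$ need not be distinct. We claim that $z=u_p-w_\rho$ satisfies
\begin{equation}\label{field}
\frac{z(r\,\cdot)}{r^2}\to\omega\sum_it_i\,\Gamma(\cdot-y^i)
\end{equation}
locally uniformly in $O=\R^d\setminus\{y^1,\dots,y^n\}$.

We first estimate $z$ in a double cone, where the equation is uniformly elliptic
at each scale. Put $W=U+z$. Fix $K$ large and $r_0$ small. For
$Kr/8\le|x|\le4r_0$, formulas \eqref{e3}, \eqref{exp} and \eqref{sep} give
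$0\le U\le W\le C|x|^{p'}$. By the scaled gradient estimate,
$|\nabla U|+|\nabla W|\le C|x|^{p'-1}$ for $Kr/4\le|x|\le2r_0$. If in addition
$|x_1|\ge|x|/4$, then \eqref{exp} and interpolation give
$|\nabla U|\ge c|x|^{p'-1}$. In this region $A[W,U]$ is therefore comparable to
$|x|^a$. By Moser's Harnack inequality, the values of $z$ are comparable on each of
the sets
$$T^\pm_\tau=\{\tau/2\le|x|\le\tau,\ \pm x_1\ge|x|/2\},\qquad Kr\le\tau\le r_0.$$
Estimate \eqref{e2} then gives $z\le C_1R$ on $T^\pm_{r_0}$. Let $m$ be the minimum
of $z$ on $T_\tau^+$, and suppose that $m>2C_1R$. Along each ray of the cone,
$\min(z,m)$ drops by at least $m/2$ between the radii $\tau$ and $r_0$. By
\eqref{e1} and the Cauchy--Schwarz inequality,
$$CRm\ge cm^2\Big(\int_\tau^\infty t^{1-d-a}\,dt\Big)^{-1}\ge cm^2\tau^s.$$
The same applies to $T^-_\tau$. In all cases we obtain
\begin{equation}\label{cone}
z(x)\le CR|x|^{-s}\qquad\hbox{if }Kr\le|x|\le r_0\hbox{ and }|x_1|\ge|x|/2.
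\end{equation}

Next we blow up. The functions $W_r=W(r\,\cdot)/r^{p'}$ solve
$\Delta_pW_r=1-r^{-d}\sum\rho_i\delta_{x^i/r}$. By \eqref{e3}, \eqref{exp} and
\eqref{sep}, $W_r-P\to0$ locally uniformly in $O$. Let
$$v=\frac{W_r-P}{r^a}=q_p+o(1)+\frac{z(r\,\cdot)}{r^2}.$$
Then $-\dive(A[W_r,P]\nabla v)=r^{-d-a}\sum\rho_i\delta_{x^i/r}$. The functions $v$
are locally bounded from below, and they are bounded at $Ke_1$ by \eqref{cone}.
By \eqref{cpt}, a subsequence of $z(r\,\cdot)/r^2$ converges to a function $Z\ge0$
with $\LL Z=0$ in $O$. The convergence of the fluxes gives
\begin{equation}\label{flux}
\int A_0\nabla Z\cdot\nabla\varphi\,dx=\omega\sum_it_i\varphi(y^i)
\end{equation}
for all $\varphi\in C_c^\infty(\R^d)$ that are constant near each $y^i$. By
\eqref{cone} and Harnack's inequality on large spheres, $Z\to0$ at infinity.

We identify $Z$ by the usual proof of B\^ocher's theorem. For each distinct pole
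$y$, put $\Gamma_y=\Gamma(\cdot-y)$ and $k_y=\liminf_{x\to y}Z/\Gamma_y$. For real
numbers $k'_y<k_y$, the function $Z-\sum k'_y\Gamma_y$ tends to $+\infty$ at the
poles and to $0$ at infinity, so it is nonnegative. Hence the $k_y$ are finite, and
$\tilde Z=Z-\sum k_y\Gamma_y\ge0$. By Harnack's inequality, $\tilde Z=o(\Gamma_y)$
on a sequence of spheres shrinking to $y$. The maximum principle then gives
$\tilde Z=0$. Finally \eqref{flux} determines the $k_y$, and \eqref{field} is proved.

\medskip\noindent{\it Confinement.}
Let $x$ satisfy \eqref{thin}, and put $\hat x=(x_1,0)$. We show that, uniformly
for $0\le t\le2R$,
\begin{equation}\label{conf}
h(\hat x,t)-h(x,t)=Q(x')+o(|x'|^2+L^2).
\end{equation}
Let $t$ depend arbitrarily on $p$, and let $r=\max(L,|x'|)$. We may assume that
$x/r$, $L/r$ and $t/R$ converge. Let $w$ and $\hat w$ be the solutions with a
single mass $t$ at $x$ and at $\hat x$. Fix $\kappa\in(0,1)$. By \eqref{field},
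for $|\xi|=\kappa r$ the quantities $(u_p-w)(x+\xi)$ and
$(u_p-\hat w)(\hat x+\xi)$ differ by $o(r^2)$. The points $x+\xi$ and
$\hat x+\xi$ have the same first coordinate, so \eqref{exp} gives
$$\begin{aligned}
\hat w(\hat x+\xi)-w(x+\xi)&=Q(x'+\xi')-Q(\xi')+o(r^2)\\
&=Q(x')+O(\kappa r^2)+o(r^2).
\end{aligned}$$
The functions $\hat w(\hat x+\cdot)$ and $w(x+\cdot)$ solve the same equation in
$B_{\kappa r}$, with the same Dirac mass. By \eqref{cp}, the last estimate also
holds at $\xi=0$. Letting $\kappa\to0$ proves \eqref{conf}. Notice that the
solution never has to be described near the pole, where it is not a small
perturbation of $u_p$.

\medskip\noindent{\it Repulsion.}
Let $x^i/L\to y^i\in\Pi$ and $\rho_i/R\to1$. Fix a small $\kappa>0$ and apply
\eqref{field} with $r=L$. On $\partial B_\kappa(y^i)$, uniformly for $t\in[0,1]$,
$$L^{-2}\big(w_{t\rho_ie_i}-w_{t\rho}\big)(L\,\cdot)\to
t\sum_{j\ne i}\Gamma(\cdot-y^j).$$
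By \eqref{cp}, $D_i(t\rho)/L^2$ is at least the minimum of the left-hand side on
this sphere. If the $y^j$ are distinct, it is also at most the maximum. We
integrate in $t$ and let $\kappa\to0$. With $\Gamma(0)=+\infty$, we get
\begin{equation}\label{rep}
\liminf\frac I{RL^2}\ge\sum_{i<j}\Gamma(y^i-y^j).
\end{equation}
If the $y^j$ are distinct, the limit exists and equality holds.

\medskip\noindent{\it Passage to the limit.}
Define
\begin{equation}\label{Wd}
\W(y)=\sum_iQ(y^i)+\gamma_d\sum_{i<j}|y^i-y^j|^{-s},\qquad y\in(\nu^\perp)^n,
\end{equation}
where $\nu^\perp$ is identified with $\Pi$ through the limit coordinates. Let $x^*$
be optimal for $n=1$, with reaction $\rho^*$. By \eqref{thin} and \eqref{conf},
$H_1(\hat x^*,\rho^*)\ge g_1-o(RL^2)$. Place the mass $\rho^*$ at each point
$\hat x^*+Ly^i$, where $y$ minimizes $\W$. From \eqref{split}, \eqref{conf} and
the equality case of \eqref{rep} we obtain
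$$\frac{ng_1-g_n}{RL^2}\le\min\W+o(1).$$
Now take an optimal set and its reactions. Since $H_1(\hat x^i,\rho_i)\le g_1$,
formulas \eqref{split} and \eqref{conf} and Theorem \ref{t1} give
$$\frac{ng_1-g_n}{RL^2}\ge(1-o(1))\sum_iQ\Big(\frac{(x^i)'}L\Big)
+\frac I{RL^2}-o(1).$$
As $I\ge0$, these two inequalities and \eqref{thin} show that the points $x^i/L$
are bounded and that their limits lie in $\Pi$. By \eqref{rep}, the limits minimize
$\W$. We have reached our main result.

\begin{thm}\label{tmain}
Let $d\ge3$, and let $\Omega$ have a ridge with normal $\nu$. Let $s$, $L$ and
$\gamma_d$ be given by \eqref{sL} and \eqref{gam}, and let $\{x^1,\dots,x^n\}$
solve \eqref{pb}. As $p\to d^+$, the configurations $\big((x^i-x_p)/L\big)_i$ are
bounded. All their limit points lie in $(\nu^\perp)^n$ and minimize \eqref{Wd}.
Moreover
$$g_n=ng_1-RL^2\big(\min\W+o(1)\big).$$
In particular, all mutual distances are comparable to
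$(p-d)^{(d-1)^2/(d^2-2)}$, while all the points lie within the much smaller
distance $C\big((p-d)|\log(p-d)|\big)^{(d-1)/d}$ of one hyperplane.
\end{thm}

In a ball centred at $0$, the function $M_p-u_p$ is a multiple of $|x|^{p'}$.
Theorem \ref{t1} and \eqref{sep} then give $|x^i|=o(L)$ for all $i$. So for
$n\ge2$ the conclusion of Theorem \ref{tmain} is false there.

\section{Case of flattened convex domains}\label{s6}

It remains to produce domains with a ridge. Here $p=d\ge3$.

First, the property is open. If $\Omega_j\to\Omega$ in the $C^2$ sense, their
torsion functions $u_j$ converge uniformly to $u$. If $\Omega$ has a ridge, all
maximum points of $u_j$ tend to $x_0$. The argument for \eqref{exp} gives an
expansion at each of them, with a uniform remainder and a quadratic form that tends
to $Q$. So $u_j$ decreases at least quadratically, in a ball of fixed radius, about
each maximum point. The maximum point is therefore unique, and $\Omega_j$ has a
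ridge for large $j$.

Now let $K$ be a smooth bounded convex domain whose boundary has positive Gauss
curvature, and let
$$\Omega_\tau=\{x\ :\ (x_1,\tau x')\in K\},\qquad\tau\to0^+.$$
Up to a dilation, this is $K$ compressed by the factor $\tau$ in the direction $e_1$.
Write $K=\{-b_-(x')<x_1<b_+(x')\}$. After a translation and a dilation,
$b_++b_-$ is maximal at $0$ and
$$b_\pm(x')=1\pm m\cdot x'-B_\pm(x')+o(|x'|^2),$$
with $B_\pm$ positive definite quadratic forms. We rotate $\Omega_\tau$ by an angle
$O(\tau)$ and dilate it by a factor $1+O(\tau^2)$, so that the slab
$\{|x_1-\tau m\cdot x'|<1\}$ becomes $S=\{|x_1|<1\}$. Then $\Omega_\tau\subset S$,
and
$$1-|x_1|\le\tau^2g\quad\hbox{in }S\setminus\Omega_\tau,\qquad g=C(1+|x'|^2).$$
Over bounded sets of $x'$, the boundary of $\Omega_\tau$ consists of the two graphs
$x_1=\pm(1-\tau^2B_\pm(x')+o(\tau^2))$.

Let $u^\tau$ be the torsion function of $\Omega_\tau$, extended by zero. Set
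$W=1/p'-u^\tau$ and $v_\tau=(W-P)/\tau^2$. Comparison with the solution $1/p'-P$ in
$S$ gives $v_\tau\ge0$. One-dimensional barriers at the supporting hyperplanes give
$|\nabla u^\tau|\le1$. Hence $A=A[W,P]$ satisfies $c|x_1|^a\le A\le C$. Moreover
$\dive(A\nabla v_\tau)=0$ in $\Omega_\tau$, and $v_\tau\le g$ in
$S\setminus\Omega_\tau$.

Let $\psi=(v_\tau-g)_+$ and $\chi=e^{-\kappa|x'|}$. Poincar\'e's inequality in $x_1$
holds with the weight $|x_1|^a$, since $a<1$. Using it, and testing the equation
with $\psi\chi^2$, we find
$$c\int_S\chi^2\psi^2\le\int_S\chi^2A\nabla\psi\cdot\nabla\psi\le
C\int_S\chi^2|\nabla g|^2+C\kappa^2\int_S\chi^2\psi^2.$$
For a small fixed $\kappa$, this bounds $\chi v_\tau$ in $L^2(S)$. The
equi-Lipschitz functions $W-P$ therefore tend to zero locally uniformly. By
\eqref{cpt}, a subsequence of $v_\tau$ converges in $S$ to a solution of $\LL v=0$
with $\chi v\in L^2(S)$.

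Near $\partial S$ the equations are uniformly elliptic, and the domains are convex.
The boundary estimates \cite[Theorems 8.25 and 8.27]{GT} show that $v$ takes the
values $B_\pm$ continuously on $\{x_1=\pm1\}$. Put $B=(B_++B_-)/2$. The even part of
$v$ with respect to $x_1$ and the polynomial $B(x')+\Delta B\,(1-x_1^2)/(4d-6)$
solve the same Dirichlet problem in $S$. The weighted estimate above, with $g=0$
and a cutoff at infinity, shows that they coincide. In particular
\begin{equation}\label{trace}
v(0,x')=v(0)+B(x').
\end{equation}

Let $x^\tau$ minimize $W$ on $\overline{B_{1/4}}$. Then
$P(x^\tau)+\tau^2v_\tau(x^\tau)\le\tau^2v_\tau(0)$, and \eqref{trace} gives
$x^\tau\to0$. So $x^\tau$ is a local maximum point of $u^\tau$. It is a global one,
because $(u^\tau)^{1/p'}$ is concave in the smooth convex domain $\Omega_\tau$
\cite{Sak}.

We apply Theorem \ref{t3}, scaled to $B_{1/2}$, to $W(x^\tau+\cdot)-W(x^\tau)$,
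with $\ell_0=x_1+x_1^\tau$ and $\eta=C\tau^2$. It yields $\ell_\tau=\ell_0+O(\tau^2)$
and $q_\tau=O(\tau^2)$. On $\{\ell_0=0\}$ we have
$P_{\ell_\tau}=O(\tau^{2p'})=o(\tau^2)$. Dividing the expansion by $\tau^2$ and using
\eqref{trace}, we see that every limit $\bar q$ of $q_\tau/\tau^2$ satisfies
$|B(x')-\bar q(0,x')|\le C|x'|^{2+\delta}$. Thus $\bar q(0,\cdot)=B$, and $q_\tau$ is
positive definite on $\{\ell_\tau=0\}$ for small $\tau$. Both local conditions of
Definition \ref{ridge} follow. The maximum point is isolated, hence unique by
concavity. This completes the proof of the last theorem.

\begin{thm}\label{t6}
Let $d\ge3$. The domains that have a ridge form an open class for the $C^2$
topology. If $K$ is a smooth bounded convex domain whose boundary has positive
Gauss curvature, then $\{(\tau x_1,x'):x\in K\}$ belongs to this class for all
small $\tau>0$. Theorem \ref{tmain} applies to all these domains.
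\end{thm}

We do not know whether a generic convex domain of $\R^d$, $d\ge3$, has a ridge.

\begin{thebibliography}{99}
\small
\bibitem{BN} G. Buttazzo, A. Nayam, Stationary configuration of some optimal
shaping, arXiv:1304.4365.
\bibitem{BS} G. Buttazzo, F. Santambrogio, Asymptotical compliance optimization
for connected networks, {\it Netw. Heterog. Media} 2 (2007).
\bibitem{BSV} G. Buttazzo, F. Santambrogio, N. Varchon, Asymptotics of an optimal
compliance-location problem, {\it ESAIM Control Optim. Calc. Var.} 12 (2006).
\bibitem{CF} L. Caffarelli, A. Friedman, Convexity of solutions of semilinear
elliptic equations, {\it Duke Math. J.} 52 (1985).
\bibitem{CS} L. Caffarelli, L. Silvestre, An extension problem related to the
fractional Laplacian, {\it Comm. Partial Differential Equations} 32 (2007).
\bibitem{CW} S. Chanillo, R. L. Wheeden, Harnack's inequality and mean-value
inequalities for solutions of degenerate elliptic equations, {\it Comm. Partial
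Differential Equations} 11 (1986).
\bibitem{DiB} E. DiBenedetto, $C^{1+\alpha}$ local regularity of weak solutions of
degenerate elliptic equations, {\it Nonlinear Anal.} 7 (1983).
\bibitem{FKS} E. Fabes, C. Kenig, R. Serapioni, The local regularity of solutions of
degenerate elliptic equations, {\it Comm. Partial Differential Equations} 7 (1982).
\bibitem{GM} B. Georgiev, M. Mukherjee, On maximizing the fundamental frequency of
the complement of an obstacle, arXiv:1706.02138.
\bibitem{GT} D. Gilbarg, N. S. Trudinger, {\it Elliptic Partial Differential
Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{HL} R. Hardt, F.-H. Lin, Singularities for $p$-energy minimizing unit
vectorfields on planar domains, {\it Calc. Var. Partial Differential Equations} 3
(1995).
\bibitem{ML} L. G. Makar-Limanov, Solution of Dirichlet's problem for the equation
$\Delta u=-1$ in a convex region, {\it Math. Notes} 9 (1971).
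\bibitem{Sak} S. Sakaguchi, Concavity properties of solutions to some degenerate
quasilinear elliptic Dirichlet problems, {\it Ann. Scuola Norm. Sup. Pisa Cl. Sci.}
14 (1987).
\bibitem{SS} E. Sandier, S. Serfaty, {\it Vortices in the Magnetic Ginzburg--Landau
Model}, Birkh\"auser, 2007.
\bibitem{Sav} O. Savin, Small perturbation solutions for elliptic equations, {\it
Comm. Partial Differential Equations} 32 (2007).
\bibitem{STV} Y. Sire, S. Terracini, S. Vita, Liouville type theorems and regularity
of solutions to degenerate or singular problems, Part I, {\it Comm. Partial
Differential Equations} 46 (2021); Part II, {\it Math. Eng.} 3 (2021).
\bibitem{Tol} P. Tolksdorf, Regularity for a more general class of quasilinear
elliptic equations, {\it J. Differential Equations} 51 (1984).
\bibitem{Vuo} M. Vuorinen, {\it Conformal Geometry and Quasiregular Mappings},
Lecture Notes in Math. 1319, Springer, 1988.
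\bibitem{Hom} Homogeneous solutions and rigidity for the $p$-torsion equation,
preprint, arXiv:2612.50018.
\end{thebibliography}
\end{document}
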